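\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]

\title{$k$-price auctions and their equilibria without triple ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the Nash equilibria of the $k$-price auction, $k\geq3$, in which almost surely at most two bidders make the highest bid. Strategies may be mixed, non-monotone and different for each bidder. Valuations are i.i.d., with a continuous, strictly increasing distribution function that behaves like a power at $0$. Either everybody uses the closed form bid of Mihelich and Shu, or all bidders but exactly $k-1$ bid zero below a common threshold. For valuations in $[0,1]$ we exclude the second case under a non-degeneracy condition, which is automatic if $k=3$ or the quantile function is analytic. For every $k\geq3$ we construct an unbounded distribution for which the second case occurs with $k$ bidders.
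\end{abstract}

\noindent\textbf{\textit{key words:}} $k$-price auctions, asymmetric equilibria, uniqueness, game theory

\section{Introduction}

In a $k$-price auction the object goes to the highest bidder, at a price equal to the $k$-th highest bid. For $k=2$, truthful bidding is the expected outcome, but there are many other equilibria. Blume and Heidhues \cite{BH} described all of them for three or more bidders. In a typical one, there is a threshold below which one bidder bids the threshold and the others bid zero.

For $k\geq3$, the literature on private values concentrates on symmetric equilibria. Monderer and Tennenholtz \cite{MT} characterized the common strategy by an integral equation. Wolfstetter \cite{W} solved the uniform case. Nawar and Sen \cite{NS} expressed the solution by iterated derivatives and computed it for linear densities. Mihelich and Shu \cite[Theorem 3.1]{MS18}, see also \cite{MS20}, obtained the closed form
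\begin{equation}\label{closed}
g=\beta\circ F,\qquad \beta(a)=\frac{(n-k)!}{(n-2)!}\,a^{k-n}\bigl(a^{n-2}q(a)\bigr)^{(k-2)},
\end{equation}
where $n$ is the number of bidders, $F$ is the distribution function of the valuations and $q=F^{-1}$. Their theorem assumes that $F$ is $C^{k-2}$ with $F'>0$, and that all bidders use the same strictly increasing pure strategy. Asymmetric equilibria have been studied under complete information \cite{T,GZ}. With i.i.d.\ values, Chawla and Hartline \cite{CH} excluded them in a class of auctions where a bidder's payment, given the allocation, depends only on his own bid. This class does not contain the $k$-price auction, and we know of no earlier classification for it.

This paper has two main results. First, Theorem~\ref{main} removes the assumptions of symmetry, purity and monotonicity from the theorem of Mihelich and Shu. It also replaces smoothness by the condition $F(v)\sim cv^\alpha$ at $0$, for $F$ continuous and strictly increasing. We keep one restriction on the equilibrium: three bidders tie for the highest bid with probability zero. Such an equilibrium is either \eqref{closed}, or a \emph{threshold equilibrium}, in which all bidders but exactly $k-1$ bid zero below a common threshold. The latter uses weakly dominated bids.

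Secondly, we study whether threshold equilibria exist. By Theorem~\ref{bounded} they do not when the valuations lie in $[0,1]$, except possibly when $q(a)$ is a polynomial in $1/a$ of degree at most $k-3$ near $a=1$. Thus, for uniform valuations and all $n\geq k\geq3$, formula \eqref{closed} gives the only equilibrium without triple ties, in contrast with the second price auction. Theorem~\ref{unbounded} shows that boundedness is needed: for each $n=k\geq3$ we give a distribution on $\mathbb R^+$ that satisfies the assumptions of \cite{MS18} and has equilibria of both kinds.

The restriction on ties is satisfied by all strictly increasing strategies and by all symmetric equilibria (Lemma~\ref{sym}). Asymmetric equilibria with triple ties are not covered by our results.

The idea of comparing two bidders while treating the others as a common environment is used in \cite{CH}, and comparisons of bid distributions are classical for first price auctions \cite{MR}. The new tool here is Lemma~\ref{compare}, a maximum principle that applies when the price is set by the losing bids.

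Section 2 sets up the model and the optimality conditions. Section 3 contains the classification and some examples. Section 4 is devoted to threshold equilibria.

\section{Problem formulation and assumptions}

There are $n$ risk-neutral bidders, with $n\geq k\geq3$. Bids belong to $[0,\infty)$ and ties are broken uniformly at random. Throughout the paper:
\begin{enumerate}
\item The valuations $V_1,\dots,V_n$ are independent, with values in $I=[0,1]$ or $I=\mathbb R^+$.
\item They have the same distribution function $F$, which is continuous and strictly increasing on $I$, with $F(0)=0$. We write $q=F^{-1}$, with $q(1)=\sup I$.
\end{enumerate}
We will use a condition at each end of the distribution:
\begin{itemize}
\item[(A0)] $F(v)\sim cv^\alpha$ as $v\to0$, for some $c,\alpha>0$.
\item[(A1)] There is no interval $(a_0,1)$ on which $q(a)$ is a polynomial in $1/a$ of degree at most $k-3$.
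\end{itemize}
The assumptions of \cite{MS18} imply (A0) with $\alpha=1$. Condition (A1) always holds for $k=3$. It also holds if $q$ is real analytic on $(0,1)$, because a polynomial in $1/a$ that is bounded near $0$ is constant.

A strategy assigns, measurably, a probability distribution of bids to each valuation. We denote by $B_i$ the bid of bidder $i$ and by $G_i$ its distribution function. Let $u_i(v)$ be the supremum over all bids of the expected payoff of $i$ with valuation $v$. This function is Lipschitz, and it is nonnegative since $i$ can bid $0$. The profile is an \emph{equilibrium} if, for each $i$, the bid $B_i$ almost surely attains $u_i(V_i)$. It is \emph{symmetric} if $G_1=\dots=G_n$. It is \emph{without triple ties} if almost surely at most two bidders make the highest bid.

\subsection{An approach by ranks}

The functions $G_i$ may have atoms and gaps, so we first change the scale of the bids. Put
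$$\bar G=\frac1n\sum_iG_i,\qquad b(t)=\inf\{x\geq0:\bar G(x)\geq t\},\qquad J_x=[\bar G(x-),\bar G(x)].$$
Give a bid $x$ a \emph{rank} drawn uniformly from $J_x$, independently for each bidder. Awarding the object to the highest rank reproduces the tie-breaking rule. Let $T_i$ be the rank of $B_i$ and $\Gamma_i$ its distribution function. Then $B_i=b(T_i)$ almost surely. The rank of a bid drawn from $\bar G$ is uniform on $[0,1]$, so
\begin{equation}\label{sum}
\sum_i\Gamma_i(t)=nt,\qquad \Gamma_i(\bar G(x))=G_i(x).
\end{equation}
Each $\Gamma_i$ is therefore Lipschitz, and it is affine on each $J_x$. By the support of $\Gamma_i$ we mean the support of the law of $T_i$.

At rank $t$, bidder $i$ wins with probability $W_i(t)=\prod_{l\neq i}\Gamma_l(t)$, and he then pays the $(k-1)$-th highest of the other bids. Let $P_i(t)$ be his expected payment, and let
$$U_i(t,v)=vW_i(t)-P_i(t).$$
This is finite and continuous for $t<1$, and also at $t=1$ if some $J_x$ contains $1$. The payoff of a bid $x$ is the mean of $U_i(\cdot,v)$ over $J_x$. Taking bids $x'\downarrow x$ or $x'\uparrow x$, and noting that $U_i(0,v)=0$, we get
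\begin{equation}\label{ends}
U_i(t,v)\leq u_i(v)\quad\text{if $t$ is an endpoint of some }J_x.
\end{equation}

For $i\neq j$, let $H_{ij}=\prod_{l\neq i,j}\Gamma_l$. Where $H_{ij}(t)>0$, let $M_{ij}(t)$ be the expected $(k-2)$-th highest bid among the bidders $l\neq i,j$, given that all their ranks are at most $t$. It is continuous for $t<1$. It is nondecreasing, because each conditional law increases stochastically with $t$. Conditioning on the opponent with the highest rank gives
\begin{equation}\label{incr}
U_i(t',v)-U_i(t,v)=\sum_{j\neq i}\int_t^{t'}H_{ij}(s)\bigl(v-M_{ij}(s)\bigr)\,d\Gamma_j(s).
\end{equation}

\begin{lemma}\label{sym}
In a symmetric equilibrium the bid distribution has no atom.
\end{lemma}

\begin{proof}
Here $\Gamma_i(t)=t$. Dropping indices, $U(t,v)=\int_0^t(v-M(s))\,d(s^{n-1})$. Suppose $J_x=[a_1,a_2]$ with $a_1<a_2$. We claim that $M$ is constant on $(a_1,a_2)$. If $a_1=0$, it equals $x$ there.

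Let $a_1>0$. The bid $x$ wins strictly more often than any lower bid and strictly less often than any higher bid. Adding two optimality inequalities shows that a higher valuation never chooses a smaller winning probability. Hence, up to a null set, the valuations that bid $x$ are those between $v_1=q(a_1)$ and $q(a_2)$, and those below $v_1$ have ranks below $a_1$. A valuation in $(M(a_1),v_1)$ would strictly prefer rank $a_1$ to every lower rank, so \eqref{ends} gives $v_1\leq M(a_1)$. Thus $U(\cdot,v_1)$ is nonincreasing on $J_x$. By continuity $x$ is optimal for $v_1$, so the mean of this function on $J_x$ is at least $U(a_1,v_1)$. It is therefore constant, which proves the claim.

Now $U(\cdot,v)$ is strictly monotone on $J_x$ for all $v$ but one. By \eqref{ends}, the bid $x$ is optimal for at most one valuation. As $F$ is continuous, $x$ is not an atom.
\end{proof}

For any equilibrium, define
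$$t_0=\max\Bigl\{t:\prod_l\Gamma_l(t)=0\Bigr\}<1,\qquad S=\{i:\Gamma_i(t_0)=0\}\neq\emptyset,\qquad \varphi_i=q\circ\Gamma_i.$$
We say that rank $t$ is \emph{optimal} for bidder $i$ with valuation $v$ if $U_i(t,v)=u_i(v)$.

\begin{lemma}\label{opt}
In an equilibrium without triple ties, the following hold for every $i$.
\begin{enumerate}
\item[(a)] $U_i(t,v)\leq u_i(v)$ for $t\in[t_0,1)$ and $v\in I$. Almost surely, $T_i$ is optimal for $V_i$.
\item[(b)] $\varphi_i$ is finite on $[0,1)$. Every $t<1$ in the support of $\Gamma_i$ is optimal for $\varphi_i(t)$.
\item[(c)] If all the $\Gamma_l$ are differentiable at $t\in(t_0,1)$ and $\Gamma_i'(t)>0$, then
$$\sum_{j\neq i}\frac{\Gamma_j'(t)}{\Gamma_j(t)}\bigl(\varphi_i(t)-M_{ij}(t)\bigr)=0.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $t\in J_{b(t)}$, by \eqref{ends} we may suppose that $t$ is interior to some $J_x$. The point $t_0$ is not interior to $J_x$, because the $\Gamma_l$ are affine and nonnegative there. So $J_x\subset[t_0,1]$ and $G_l(x)>0$ for all $l$. As there are no triple ties, at most two bidders have an atom at $x$.

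Suppose exactly two bidders $j,l$ have one. By \eqref{incr}, $U_j(\cdot,v)$ is affine on $J_x$, and its slope vanishes for only one $v$. By \eqref{ends}, $x$ is optimal for at most one valuation of $j$, a contradiction. So only one of the $\Gamma_l$ varies on $J_x$. Then $U_i(\cdot,v)$ is affine on $J_x$, and the inequality follows from \eqref{ends}.

Almost surely on $\{T_i<t_0\}$ we have $i\notin S$, hence $U_i(T_i,\cdot)=0$. So, almost surely, $U_i(T_i,\cdot)\leq u_i$. The conditional mean of $U_i(T_i,V_i)$ given $V_i$ is $u_i(V_i)$, which proves the second assertion.

(b) Suppose $I=\mathbb R^+$ and $\Gamma_i(t)=1$ with $t<1$. By \eqref{sum}, $W_i(t)<W_i(t')$ for some $t'\in[t_0,1)$. In equilibrium, valuation $v$ earns at most $vW_i(t)$. For large $v$ this is less than $U_i(t',v)$, contrary to (a). So $\varphi_i$ is finite on $[0,1)$.

Adding two optimality inequalities shows that the pair $(V_i,W_i(T_i))$ is comonotone. The pair $(\varphi_i(T_i),W_i(T_i))$ is also comonotone and has the same marginals, so the two pairs have the same law. Moreover $P_i$ is a function of $W_i$, since it is constant on every interval where $W_i$ is constant. Hence $T_i$ is almost surely optimal for $\varphi_i(T_i)$. Continuity extends this to the support.

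(c) By (a) and (b), $U_i(\cdot,v)$ has a local maximum at $t$ for $v=\varphi_i(t)$. Differentiate \eqref{incr} and divide by $W_i(t)$.
\end{proof}

\section{Analysis of equilibrium}

We first state and prove the classification, and then apply it to some distributions.

\subsection{Classification of the equilibria}

Let $h(a)=a^{n-2}q(a)$. We call $F$ \emph{admissible} if $h^{(k-3)}$ exists and is locally absolutely continuous on $(0,1)$, and the function $\beta$ in \eqref{closed} agrees almost everywhere with a strictly increasing function. In that case $\beta$ denotes such a function.

An equilibrium without triple ties is a \emph{threshold equilibrium} if there is $b_0>0$ such that:
\begin{itemize}
\item exactly $k-1$ bidders have a common bid distribution whose lowest point is $b_0$;
\item the other $n-k+1$ bidders have a common bid distribution, and almost surely they bid $0$ when their valuation is below $b_0$ and at least $b_0$ otherwise.
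\end{itemize}

\begin{thm}\label{main}
Let $n\geq k\geq3$ and assume (A0). Every equilibrium without triple ties, and in particular every symmetric equilibrium, satisfies exactly one of the following:
\begin{enumerate}
\item[(i)] $F$ is admissible and $B_i=\beta(F(V_i))$ almost surely for all $i$;
\item[(ii)] it is a threshold equilibrium.
\end{enumerate}
Conversely, if $F$ is admissible, the profile in (i) is an equilibrium.
\end{thm}

For a valuation $v>0$, the bid $0$ is weakly dominated by the bid $v$. So only case (i) is compatible with undominated bids.

The proof uses three lemmas, each about a fixed equilibrium without triple ties. The first one describes the lowest winning bids. Put $b_0=b(t_0+)$.

\begin{lemma}\label{bottom}
Either $S$ contains all the bidders and $t_0=0$, or $|S|=k-1$ and $b_0>0$. In the second case, for each $w\notin S$, the events $\{T_w\leq t_0\}$, $\{B_w=0\}$ and $\{V_w<b_0\}$ coincide almost surely. In both cases $\bar G(0)\geq t_0$.
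\end{lemma}

\begin{proof}
If $S$ contains all the bidders, then $t_0=0$ by \eqref{sum}. Suppose it does not. As $t\downarrow t_0$, the law of $B_l$ given $T_l\leq t$ converges to a law on $[0,b_0]$. The limit is the point mass at $b_0$ if $l\in S$, and the law of $B_l$ given $T_l\leq t_0$ otherwise. Let $N$ be the set of bidders whose limit law is not the point mass at $0$. The average price $P_i(t)/W_i(t)$ decreases to a limit $\pi_i$, which is the expected $(k-1)$-th highest opposing bid under the limit laws. Hence
$$\pi_i>0\iff |N\setminus\{i\}|\geq k-1.$$

Let $i\in S$. There are points $t\downarrow t_0$ of the support of $\Gamma_i$ with $t>t_0$. At these points Lemma~\ref{opt}(b) gives $P_i(t)/W_i(t)\leq\varphi_i(t)\to0$. So $\pi_i=0$.

Let $w\notin S$. Apply Lemma~\ref{opt}(b) at the last point of the support of $\Gamma_w$ in $[0,t_0]$, where $W_w=0$. It gives $u_w(\varphi_w(t_0))=0$. By Lemma~\ref{opt}(a), $\pi_w\geq\varphi_w(t_0)>0$.

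It follows that $b_0>0$, so $S\subset N$. Since $\pi_i=0$ for $i\in S$, we have $|N|\leq k-1$. Since $\pi_w>0$, we have $|N|=k-1$ and $w\notin N$, for every $w\notin S$. Thus $N=S$ and $\pi_w=b_0$. In particular $B_w=0$ exactly when $T_w\leq t_0$, almost surely, and $\bar G(0)=t_0$.

A valuation below $b_0$ has a negative payoff at every rank above $t_0$, so $V_w<b_0$ implies $T_w\leq t_0$ almost surely. The two events coincide because $\varphi_w(t_0)\leq b_0$ gives $\Gamma_w(t_0)\leq F(b_0)$.
\end{proof}

The second lemma compares two bidders at a point where the curve $(\Gamma_j,\Gamma_i)$ touches a line lying above it.

\begin{lemma}\label{compare}
Let $i\neq j$, $\lambda>0$, $\eta\geq0$ and $D=\lambda(\Gamma_j+\eta)-\Gamma_i$. Suppose that $D\geq0$ on $[t_0,1]$, and that $D(\tau)=0$ at a point with $\Gamma_i(\tau)>\Gamma_i(t_0)$ and $\Gamma_j(\tau)<1$. Then
$$\Gamma_j(\tau)\,\varphi_i(\tau)\leq\bigl(\Gamma_j(\tau)+\eta\bigr)\varphi_j(\tau).$$
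\end{lemma}

\begin{proof}
\emph{Step 1: an inequality between the two payoffs.} Write $H=H_{ij}$ and $M=M_{ij}$. Let $K(t,x)$ be the probability that the bidders other than $i,j$ all have rank at most $t$ and that exactly $k-2$ of them bid more than $x$. Define $K^+(t,x)$ in the same way with ``at least $k-1$''. Both are nondecreasing in $t$, and $HM=\int_0^\infty(K+K^+)\,dx$.

Since $k\geq3$, $K(t,x)>0$ implies $\bar G(x)<t$. So the probability that $i$ wins at rank $t$ and pays more than $x$ is $\Gamma_j(t)K^+(t,x)+(\Gamma_j(t)-G_j(x))K(t,x)$. Integrating in $x$,
$$U_i(t,v)=\Gamma_j(t)H(t)(v-M(t))+\int_0^\infty G_j(x)K(t,x)\,dx.$$
The same formula holds with $i$ and $j$ exchanged. With $R(t,v)=D(t)H(t)(v-M(t))$, we obtain
\begin{align*}
U_j(t,v)={}&\lambda U_i(t,v)+\lambda\eta vH(t)-R(t,v)\\
&-\int_0^\infty\Bigl(\lambda\eta K^+(t,x)+D(\bar G(x))K(t,x)\Bigr)dx.
\end{align*}
By Lemma~\ref{bottom}, $D(\bar G(x))\geq0$ for all $x\geq0$, so the integral is nondecreasing in $t$.

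For $t_0<t<t'<1$, let $\Delta$ denote the increment from $t$ to $t'$, and put $\theta(t)=1+\eta/\Gamma_j(t)$. Since $\Delta W_i\geq\Gamma_j(t)\Delta H$, we have for all $v\geq0$
\begin{equation}\label{key}
\Delta U_j(v)\leq\lambda\,\Delta U_i\bigl(\theta(t)v\bigr)-\Delta R(v).
\end{equation}
Write $v_i=\varphi_i(\tau)$, $v_j=\varphi_j(\tau)$ and $\theta_*=\theta(\tau)$. Suppose, for a contradiction, that $v_i>\theta_*v_j$.

\emph{Step 2: $\tau$ is optimal for both bidders.} Let $[t_1,t_2]$ be the largest interval containing $\tau$ on which $\Gamma_i$ and $\Gamma_j$ are both constant. Then $t_0<t_1\leq t_2<1$, and $D=0$ on this interval. By maximality and $D\geq0$,
\begin{equation}\label{strict}
\Gamma_i(t)<\Gamma_i(t_1)\ \text{ for }t<t_1,\qquad \Gamma_j(t)>\Gamma_j(t_2)\ \text{ for }t>t_2.
\end{equation}
So $t_1$ is optimal for $i$ with valuation $v_i$, and $t_2$ is optimal for $j$ with valuation $v_j$.

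Suppose $t_1<t_2$, and take increments from $t_1$ to $t_2$. We have $\Delta U_j(v_j)\geq0$ and $\Delta R=0$, so \eqref{key} gives $\Delta U_i(\theta_*v_j)\geq0$. By \eqref{sum}, $\Delta W_i>0$. Hence $\Delta U_i(v_i)>0$, contrary to the optimality of $t_1$. Thus $t_1=t_2=\tau$.

\emph{Step 3: the case $M(\tau)<v_i/\theta_*$.} Choose $v$ with $\max(M(\tau),v_j)<v<v_i/\theta_*$. By \eqref{strict}, there is $t'\in(\tau,1)$ in the support of $\Gamma_j$, so close to $\tau$ that $\varphi_j(t')<v$ and $M(t')<v$. Take increments from $\tau$ to $t'$. Since $t'$ is optimal for $\varphi_j(t')$, we have $\Delta U_j(v)\geq0$. Also $\Delta R(v)=R(t',v)\geq0$. By \eqref{key}, $\Delta U_i(\theta_*v)\geq0$. By \eqref{strict}, $\Delta W_i>0$, so $\Delta U_i(v_i)>0$. This contradicts the optimality of $\tau$ for $i$.

\emph{Step 4: the case $M(\tau)\geq v_i/\theta_*$.} Choose $v$ with $v_j<v<v_i/\theta_*$. By \eqref{strict}, there is $t\in(t_0,\tau)$ in the support of $\Gamma_i$, so close to $\tau$ that $\theta(t)v<\varphi_i(t)$ and $M(t)>v$. Take increments from $t$ to $\tau$. Since $t$ is optimal for $\varphi_i(t)$, we have $\Delta U_i(\theta(t)v)\leq0$. Also $\Delta R(v)=-R(t,v)\geq0$. By \eqref{key}, $\Delta U_j(v)\leq0$. By \eqref{strict}, $\Delta W_j>0$, so $\Delta U_j(v_j)<0$. This contradicts the optimality of $\tau$ for $j$.
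\end{proof}

\begin{lemma}\label{classes}
Assume (A0). If $i,j$ are both in $S$, or both outside $S$, then $\Gamma_i=\Gamma_j$ on $[t_0,1]$, and hence $G_i=G_j$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma_i>\Gamma_j$ at some point of $[t_0,1]$.

If $i,j\notin S$, both functions equal $F(b_0)>0$ at $t_0$ and equal $1$ at $1$. So $\Gamma_i/\Gamma_j$ attains its maximum $\lambda>1$ at some $\tau\in(t_0,1)$. Lemma~\ref{compare} with $\eta=0$ gives $\varphi_i(\tau)\leq\varphi_j(\tau)$. This is impossible, as $q$ is strictly increasing.

Let $i,j\in S$ and $\gamma=\min(1,1/\alpha)$. For $\delta>0$, put
$$\mu_\delta=\max_{[t_0,1]}\frac{\Gamma_i^\gamma}{\Gamma_j^\gamma+\delta},$$
and let $\tau_\delta$ be a maximizer. As $\delta\downarrow0$, $\mu_\delta$ increases to some $\mu_0\in(1,\infty]$. Take $\delta$ so small that $\mu_\delta>1$. Then $\tau_\delta\in(t_0,1)$, and $x=\Gamma_j(\tau_\delta)$, $y=\Gamma_i(\tau_\delta)$ satisfy $0<x<y$.

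The function $\chi(\xi)=(\mu_\delta(\xi^\gamma+\delta))^{1/\gamma}$ is positive, increasing and concave on $[0,\infty)$. Moreover $\Gamma_i\leq\chi(\Gamma_j)$ on $[t_0,1]$, with equality at $\tau_\delta$. The tangent of $\chi$ at $x$ has the form $\lambda(\xi+\eta)$ with $\lambda>0$ and $\eta\geq0$, where
$$\frac{x}{x+\eta}=\frac{x\chi'(x)}{\chi(x)}=\frac{x^\gamma}{x^\gamma+\delta}=\mu_\delta\Bigl(\frac xy\Bigr)^\gamma.$$
Lemma~\ref{compare}, applied to this tangent, yields
\begin{equation}\label{tangent}
\mu_\delta\,(x/y)^\gamma\leq q(x)/q(y).
\end{equation}
Let $\delta\to0$ along a sequence for which $\tau_\delta$ converges. If the limit is $t_0$, then $x,y\to0$, and (A0) gives $\mu_\delta\leq(1+o(1))(x/y)^{1/\alpha-\gamma}\leq1+o(1)$. This contradicts $\mu_0>1$. Otherwise $x,y$ have positive limits $x_0,y_0$ with $(y_0/x_0)^\gamma=\mu_0>1$. In particular $\lim\tau_\delta<1$. Then \eqref{tangent} gives $q(y_0)\leq q(x_0)$, again a contradiction.
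\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $S$ does not contain all the bidders, Lemmas~\ref{bottom} and~\ref{classes} give (ii). Otherwise $\Gamma_i(t)=t$ for all $i$. All the $M_{ij}$ then equal one function $M$, and the density of a uniform order statistic gives
\begin{equation}\label{volterra}
a^{n-2}M(a)=\frac{C}{(k-3)!}\int_0^a(a-s)^{k-3}s^{n-k}b(s)\,ds,\qquad C=\frac{(n-2)!}{(n-k)!}.
\end{equation}
By Lemma~\ref{opt}(c), $M=q$ on $(0,1)$. This is the integral equation of \cite{MT}, and we invert it as in \cite{MS18}. It says that $h$ is the $(k-2)$-fold integral of $Ca^{n-k}b(a)$. So $h^{(k-3)}$ is locally absolutely continuous and $\beta=b$ almost everywhere. By Lemma~\ref{sym}, $b$ is strictly increasing, so $F$ is admissible. Finally,
\begin{equation}\label{payoff}
U_i(t,v)=\int_0^t(v-q(s))\,d(s^{n-1})
\end{equation}
has the unique maximizer $t=F(v)$. Hence $T_i=F(V_i)$ almost surely, which gives (i). The two cases exclude each other, since (ii) is not symmetric.

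Conversely, let $F$ be admissible and put $r=k-2$. For small $\varepsilon>0$, with $z=1+s_1+\dots+s_r$,
$$\sum_{m=0}^r(-1)^{r-m}\binom rm h((m+1)\varepsilon)=C\varepsilon^{n-2}\int_{[0,1]^r}z^{n-k}\beta(\varepsilon z)\,ds_1\cdots ds_r.$$
The left side is $o(\varepsilon^{n-2})$ because $q(0+)=0$. By monotone convergence $\beta(0+)=0$, so the bids in (i) are nonnegative. The difference between $h$ and the $r$-fold integral of $Ca^{n-k}\beta(a)$ is a polynomial of degree less than $r$. It is $O(a^{n-2})$ at $0$, so it vanishes. For the profile in (i), equation \eqref{volterra} therefore gives $M=q$, and \eqref{payoff} holds. Valuation $v$ has rank $F(v)$, which maximizes its payoff.
\end{proof}

\subsection{Examples}

In the examples on $[0,1]$, (A0) and (A1) hold, and we use Theorem~\ref{bounded} below to exclude case (ii).

\begin{exple}[Polynomial distribution]
Let $F(v)=v^\alpha$ on $[0,1]$, with $\alpha>0$. Formula \eqref{closed} gives the strategy found in \cite{MS18},
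$$g(v)=v\prod_{m=n-k+1}^{n-2}\frac{m+1/\alpha}{m}.$$
For all $n\geq k\geq3$, it is the only equilibrium without triple ties, symmetric or not.
\end{exple}

\begin{exple}[Exponential distribution]
Here $q(a)=\sum_{m\geq1}a^m/m$, so $\beta$ is a power series with positive coefficients, as noted in \cite{MS20}. Formula \eqref{closed} gives the only equilibrium without triple ties in which no bidder bids $0$ with positive probability.
\end{exple}

\begin{exple}[Non-existence]
Let $k=3$ and $q(a)=(1-e^{-na})/(1-e^{-n})$. Then $(n-2)\beta'(a)=(n-1-na)q'(a)$ is negative near $1$, so $F$ is not admissible. For $k\geq4$, let $F$ have a positive density on $[0,1]$ that is a step function with at least one jump. Then $h$ is not $C^1$, so $F$ is not admissible. In both cases there is no equilibrium without triple ties, even in mixed and asymmetric strategies.
\end{exple}

\section{Threshold equilibria}

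We now turn to case (ii), first for bounded and then for unbounded valuations.

\subsection{Bounded valuations}

\begin{thm}\label{bounded}
Let $n\geq k\geq3$ and $I=[0,1]$, and assume (A1). Then there is no threshold equilibrium. If (A0) also holds, an equilibrium without triple ties exists if and only if $F$ is admissible. It is then unique up to null sets, and given by \eqref{closed}.
\end{thm}

\begin{proof}
By Theorem~\ref{main}, it is enough to prove the first assertion. Consider a threshold equilibrium. The set $S$ consists of its $k-1$ bidders who never bid $0$. Write $X=\Gamma_i$ for $i\in S$ and $Y=\Gamma_w$ for $w\notin S$. Let $M_m$ be the function $M_{ij}$ when $m$ of the two bidders $i,j$ lie outside $S$. It involves $k-3+m$ bidders in $S$ and $n-k+1-m$ bidders outside $S$. If $n=k$, we omit $M_2$ everywhere. For almost every $t>t_0$ with $X'(t)>0$, Lemma~\ref{opt}(c) reads
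\begin{equation}\label{foc}
(k-2)\frac{X'}{X}\bigl(q(X)-M_0\bigr)=(n-k+1)\frac{Y'}{Y}\bigl(M_1-q(X)\bigr).
\end{equation}

\emph{Step 1: $Y<1$ on $[t_0,1)$.} Suppose $Y(\bar t)=1$ with $t_0\leq\bar t<1$. On $(\bar t,1)$ we have $Y'=0$ and $X'>0$, so $q(X)=M_0$. The price defining $M_0$ is the $(k-2)$-th highest in a family with only $k-3$ bids from $S$. All the other bids are at most $b(\bar t)$, so this price is unchanged if we cap the bids from $S$ at $b(\bar t)$.

Given a rank at most $t$, a capped bid from $S$ follows a fixed law with probability $X(\bar t)/X(t)$, and equals $b(\bar t)$ otherwise. Hence $M_0(t)$ is a polynomial of degree at most $k-3$ in $1/X(t)$. Since $X$ maps $(\bar t,1)$ onto $(X(\bar t),1)$, this contradicts (A1).

\emph{Step 2: $q(Y)\geq\min(M_1,M_2)$ on $(t_0,1)$.} Fix $t\in(t_0,1)$ and $w\notin S$, and put $v=q(Y(t))$. Let $t'$ be the last point where $Y=Y(t)$. By Step 1, $t'<1$, and by Lemma~\ref{opt}(b), $t'$ is optimal for $w$ with valuation $v$. Let $t''>t_0$ be the first point where $W_w=W_w(t')$. The functions $\Gamma_l$, $l\neq w$, are constant on $[t'',t']$. So $t''$ is also optimal, and $M_{wj}(t'')=M_{wj}(t')\geq M_{wj}(t)$ for all $j\neq w$. If $v<\min_jM_{wj}(t'')$, then by \eqref{incr} a rank slightly below $t''$ would be strictly better. This proves the claim.

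\emph{Step 3: the first meeting of $X$ and $Y$.} We have $X(t_0)<Y(t_0)$ and $X(1)=Y(1)$. Let $\tau\in(t_0,1]$ be the first point after $t_0$ where $X=Y$, and put $v_*=q(X(\tau))\leq1$. As $t\uparrow\tau$, $M_m(t)$ tends to $M_m(\tau)\in[0,\infty]$; for $\tau=1$ this follows by monotone convergence.

Given a rank at most $\tau$, a bid from $S$ is stochastically larger than a bid from outside $S$. Therefore $M_0(\tau)\leq M_1(\tau)\leq M_2(\tau)$, and Step 2 gives $M_1(\tau)\leq v_*$. To pass from $M_0(\tau)$ to $M_1(\tau)$, replace one outside bid by a bid from $S$ coupled to be at least as large. With positive probability all the outside bids are $0$, and the price then rises from $0$ to at least $b_0$. Thus
$$M_0(\tau)<M_1(\tau)\leq v_*.$$
In \eqref{foc}, as $t\uparrow\tau$, the factor $q(X)-M_0$ has a positive limit and the factor $M_1-q(X)$ has a nonpositive limit. Hence $X'/X\leq Y'/Y$ almost everywhere on some interval $(t,\tau)$ with $t>t_0$. Integrating, and using $X(\tau)=Y(\tau)$, we find $X(t)\geq Y(t)$. This contradicts the choice of $\tau$.
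\end{proof}

\subsection{Unbounded valuations}

The next theorem shows that Theorem~\ref{bounded} fails on $\mathbb R^+$, even for analytic distributions.

\begin{thm}\label{unbounded}
Let $n=k\geq3$. There is a real analytic distribution function $F$ on $\mathbb R^+$, with positive density and finite mean, for which the auction has both the equilibrium \eqref{closed} and a threshold equilibrium.
\end{thm}

We use the Nevanlinna representation \cite[Chapter II]{D}. Let $p$ be an analytic map of the upper half-plane into itself, which extends analytically, with real values, across a real open interval $L$. Then, for $a\in L$,
\begin{equation}\label{pick}
p(a)=A+Ba+\int\Bigl(\frac1{s-a}-\frac{s}{1+s^2}\Bigr)d\nu(s),
\end{equation}
where $A\in\mathbb R$, $B\geq0$, and $\nu$ is a positive measure on $\mathbb R\setminus L$ with $\int(1+s^2)^{-1}d\nu<\infty$.

\begin{proof}
\emph{Step 1: the distribution.} Put
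$$r=k-2,\quad d=\frac r{r+1},\quad \sigma=\log_2(1+d)\in(0,1),\quad \psi(z)=\frac{1+z}2,\quad \rho(z)=\frac z{z+d}.$$
Let $\psi^m$ be the $m$-th iterate of $\psi$, and define
$$q(z)=(1-z)^{-\sigma}\prod_{m\geq0}\frac{\rho(\psi^m(z))}{\rho(1)}.$$
Since $\psi^m(z)=1-2^{-m}(1-z)$, the product converges locally uniformly outside $(-\infty,-d]$. So $q$ is analytic outside $(-\infty,-d]\cup[1,\infty)$. As $2^\sigma\rho(1)=1$, shifting the index gives
\begin{equation}\label{funct}
q(a)=\frac a{a+d}\,q(\psi(a)).
\end{equation}

Let $\operatorname{Im}z>0$. The argument of $\rho(\psi^m(z))$ is the angle under which the interval $\psi^{-m}([-d,0])$ is seen from $z$. The argument of $(1-z)^{-\sigma}$ is $\sigma$ times the angle under which $[1,\infty)$ is seen. These intervals are pairwise disjoint, because $\psi^{-1}(0)=-1<-d$. So the arguments add up to a number in $(0,\pi)$. Hence \eqref{pick} applies to $p=q$ and to $p=q\circ\psi$, with $L=(-d,1)$.

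Neither function is constant, so $p'>0$ on $[0,1)$. Since $(a^r-s^r)/(s-a)$ is a polynomial of degree $r-1$ in $a$, we also have
\begin{equation}\label{positive}
\bigl(a^rp(a)\bigr)^{(r+1)}=(r+1)!\Bigl(B+\int\frac{s^r}{(s-a)^{r+2}}\,d\nu(s)\Bigr)>0,\qquad 0\leq a<1.
\end{equation}
The sign follows from $s/(s-a)>0$ for $s\notin L$.

We have $q(0)=0$ and $q(a)\sim(1-a)^{-\sigma}$ as $a\to1$. Thus $F=q^{-1}$ is an analytic distribution function on $\mathbb R^+$ with positive density and finite mean. For $n=k$, formula \eqref{closed} is $\beta=(a^rq)^{(r)}/r!$. By \eqref{positive}, $F$ is admissible, so \eqref{closed} is an equilibrium.

\emph{Step 2: the asymmetric profile.} Let $\tilde\beta(a)=\bigl(a^rq(\psi(a))\bigr)^{(r)}/r!$. It is continuous and, by \eqref{positive}, strictly increasing, with $\tilde\beta(0)=q(1/2)=:b_0>0$. Taylor's formula gives
\begin{equation}\label{taylor}
q(\psi(a))=\int_0^1r(1-s)^{r-1}\tilde\beta(as)\,ds.
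\end{equation}
In particular $\tilde\beta$ is unbounded, so its range is $[b_0,\infty)$. Let the first $k-1$ bidders bid $\tilde\beta(F(v))$. Let the last bidder bid $0$ if $v<b_0$, and $\tilde\beta(2F(v)-1)$ otherwise. Ties for the highest bid have probability zero. A bid below $b_0$ never wins, so it is enough to compare the bids $\tilde\beta(a)$, $0\leq a<1$.

With the bid $\tilde\beta(a)$, the last bidder wins with probability $a^{r+1}$. Let $P(a)$ be his expected payment. The price is the lowest bid, and $r(1-s)^{r-1}$ is the density of the minimum of $r$ uniform variables. Conditioning on the highest opponent and using \eqref{taylor}, we get $P'(a)=(r+1)a^rq(\psi(a))$. His payoff is therefore
$$\int_0^a\bigl(v-q(\psi(s))\bigr)\,d(s^{r+1}).$$
If $v<b_0$, its maximum is $0$, which he obtains by bidding $0$. Otherwise it is maximized at $a=2F(v)-1$.

Any other bidder wins with probability $W(a)=a^r\psi(a)$. With probability $1/2$ the last bidder bids $0$, and the price is $0$. With probability $1/2$ his bid has the same law as the other bids. So the expected payment is $P(a)/2$. Since $W'(a)=(r+1)a^{r-1}(a+d)/2$, equation \eqref{funct} gives $P'(a)/2=q(a)W'(a)$. The payoff is $\int_0^a(v-q(s))\,dW(s)$, which is maximized at $a=F(v)$. The profile is thus a threshold equilibrium.
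\end{proof}

This equilibrium is inefficient, since the last bidder never wins when his valuation is below the median.

\section{Conclusion}

Under (A0), an equilibrium without triple ties must be given by the closed form \eqref{closed} if its bids are undominated, or if $I=[0,1]$ and (A1) holds. On $\mathbb R^+$, other equilibria can exist. The following questions remain open.
\begin{enumerate}
\item Can an asymmetric equilibrium have triple ties? The usual argument of raising the bid slightly does not apply, because a bidder who bids above his valuation may gain from winning a double tie and lose from winning a larger one.
\item Is (A1) needed in Theorem~\ref{bounded} when $k\geq4$?
\item Which unbounded distributions have threshold equilibria, and do such equilibria exist for $n>k$?
\end{enumerate}

\end{document}
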